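# Eigenvalues and Singular Values of Networks of Rectangular Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place independent rectangular complex Gaussian matrices on the links of a finite directed graph, with feedback loops of any strength. We find the limiting distribution of the singular values of the resulting transfer matrix and, when it is square, of its eigenvalues. Both follow from one concave maximization over flows in the graph. Their power laws at zero and at infinity are governed by two longest-path lengths, which are integers or half-integers, and we determine all pairs that occur. At finite size, the formula gives the log-determinants with a mean error per link that is logarithmic in the dimensions and uniform in the variances. For symmetric critical networks growing slowly to an infinite graph, the limiting eigenvalue distribution has bounded support exactly when the random walk on that graph is transient.

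## I. Introduction

A product of random matrices describes a signal that crosses several random media in turn, such as the hops of a multi-antenna relay channel. For rectangular Gaussian factors, Burda, Jarosz, Livan, Nowak and Swiech [1] obtained a polynomial equation for the eigenvalue distribution and compared it with Müller's equation for the singular values [2]. They found that both densities have a power law at zero, fixed by the number of narrowest layers. In their conclusions they remark that the links could form a directed network instead of a line. We ask what becomes of the equations, and of the number of narrowest layers, when the signal can split, merge and return to where it has already been.

A *network* is a finite directed graph with $L\geq 1$ links. Its vertices are a source $a$ without incoming links, a sink $b$ without outgoing links, and a set $V$ of *relays*. Every relay lies on a directed walk from $a$ to $b$. Cycles and self-loops are allowed, with at most one link for each ordered pair of vertices. Vertex $v$ has a dimension $N_v$, and we put $N=N_a$ and $R_v=N_v/N$.

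A link $e$ from $e^-$ to $e^+$ carries an $N_{e^+}\times N_{e^-}$ matrix. All entries are independent circular complex Gaussians, with variance $w_e/N>0$ on link $e$. Each vertex other than $a$ adds up the signals it receives. Collect the links between relays in a block matrix $\mathbf A$, those from $a$ to relays in $\mathbf B$, and those from relays to $b$ in $\mathbf C$. Let $\mathbf D$ be the direct link $a\to b$, or zero if there is none. We study

$$
\mathbf P=\mathbf D+\mathbf C(\mathbf 1-\mathbf A)^{-1}\mathbf B,\qquad \mathbf Q=\mathbf P^\dagger\mathbf P. \tag{1}
$$

The inverse exists almost surely, and we do not assume that $\mathbf A$ is small. For a line, $\mathbf P$ is the product considered in [1].

Lines are well understood, also at finite size [3]. Convergence of spectra is known for polynomials in Ginibre matrices [4] and for self-adjoint rational expressions [5], and free probability describes such limits implicitly [6]. For matrices with a general variance profile, Han and Song [7] show that the log-determinant agrees with the logarithm of its second moment up to $o(N)$. We use the same strategy. For complex Gaussian blocks we reduce the error to $O(\log N)$ per block, with no condition on the variances.

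Singularities at zero have been classified for Hermitian block variance profiles [8] and for centered semicircular pencils (see [9] and the references there). In those models the density behaves as $|x|^{-\ell/(\ell+2)}$ with integer $\ell$. The eigenvalues of the block matrix $\mathbf A$ itself near zero are treated in [10]. A half-integer index is known for Gaussian products with one critically shifted factor [11]. To our knowledge, the exponents of (1) have not been determined for general networks.

Section II fixes the notation and Section III states the results. Sections IV–VII contain the proofs, and Section VIII concludes.

## II. Generalities

As in [1], the $M$-transform of the law $\nu$ of $\mathbf Q$ is $M_{\mathbf Q}(z)=\int \lambda(z-\lambda)^{-1}d\nu(\lambda)$. For a rotation-invariant eigenvalue law, $-\mathcal M_{\mathbf P}(|z|^2)$ is the mass outside the circle of radius $|z|$. Brackets $\langle\cdot\rangle$ denote expectation, and $\eta(x)=x\log(1/x)$. The letters $c,C$ denote positive constants that may change from line to line.

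**Flows.** A *flow* assigns numbers $f_e\ge0$ to the links so that, at each relay, inflow and outflow have a common value $f_v\le R_v$. Its *value* $|f|=f_a=f_b$ is the total flow leaving $a$. Let $F$ be the largest possible value, with $F=\infty$ if there is a direct link, and put $m_*=\min(F,1,R_b)$. Define

$$
S(f)=\sum_e f_e\log\frac{w_ef_{e^-}}{f_e}+\sum_{v\in V}\int_0^{f_v}\log(R_v-x)\,dx, \tag{2}
$$

where links with $f_e=0$ contribute zero. The first sum has the form of the route-choice entropy of traffic theory [12]. Set

$$
\varphi(m)=\max_{|f|=m}S(f),\qquad g(m)=e^{\varphi'(m)}\quad(0<m<F), \tag{3}
$$

and $g(m)=0$ for $m\ge F$. The function $S$ is continuous and concave. Hence $\varphi$ is concave and upper semicontinuous, therefore continuous, and $g$ is nonincreasing. We call $g$ the *gain*. It is shown to be smooth in Section V.

**Components.** For a strongly connected set $K$ of relays, let $\theta(K)$ be the spectral radius of $(R_uw_{u\to v})_{u,v\in K}$, where absent links have weight zero. We call $K$ *subcritical*, *critical* or *supercritical* according as $\theta(K)<1$, $=1$ or $>1$. A *component* always means a strongly connected component, possibly a single relay. Our first index is

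$$
r=\max_{\text{paths }a\to b}\Big(\#\{\text{supercritical components met}\}+\tfrac12\,\#\{\text{critical components met}\}\Big). \tag{4}
$$

**The residual graph.** The second index uses a weighted version of the residual graph of flow theory. Fix $m_0=F<\infty$. The same construction with $m_0=0$ will be needed in a proof.

A link is *open* if some flow of value $m_0$ is positive on it. A relay is *saturated* if every flow of value $m_0$ has $f_v=R_v$. Remove the relays that can be reached from $a$ along open links, and split the remaining relays into components. Those components that are not supercritical are called *idle*, as are their relays. All other vertices, including $a$ and $b$, are *active*.

A link is *used* if it is open and starts at an active vertex. A *detour* is a path of unused links between two active vertices, possibly equal, whose inner vertices (if any) are distinct and idle.

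The residual graph has nodes $a=a_{\rm out}$, $b=b_{\rm in}$, and $v_{\rm in},v_{\rm out}$ for each active relay. Its arcs are as follows.

| Object | Arc | Length |
|---|---|---|
| used link $u\to v$ | $u_{\rm out}\leftrightarrow v_{\rm in}$ | $0$ |
| active unsaturated relay $v$ | $v_{\rm in}\leftrightarrow v_{\rm out}$ | $0$ |
| saturated relay $v$ | $v_{\rm out}\to v_{\rm in}$ | $1$ |
| detour from $u$ to $v$ meeting $k$ critical idle components | $u_{\rm out}\to v_{\rm in}$ | $1+k/2$ |

For $m_0=F$, let $s$ be the greatest length of a directed path from $b$ to $a$. For a line, $s$ is the number of narrowest relays.

## III. Results

The first result is that the gain determines both spectra.

**Theorem 1.** *Fix a network and its weights, and let $N\to\infty$ with $N_v/N\to R_v\in(0,\infty)$. The empirical spectral distribution of $\mathbf Q$ converges weakly in probability. The limit has mass $1-m_*$ at zero. For $z<0$, its $M$-transform is the unique solution in $(-m_*,0)$ of*

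$$
\frac{M_{\mathbf Q}+1}{M_{\mathbf Q}}\,(M_{\mathbf Q}+R_b)\,g(-M_{\mathbf Q})=z. \tag{5}
$$

*If $N_b=N$, the empirical eigenvalue distribution of $\mathbf P$ converges weakly in probability to a rotation-invariant law $\mu$. Under $\mu$, $|\lambda|^2$ is distributed as $(1-m)g(m)$ with $m$ uniform on $[0,1]$. Thus, for $z\neq0$ in the interior of the support,*

$$
(\mathcal M_{\mathbf P}+1)\,g(-\mathcal M_{\mathbf P})=|z|^2. \tag{6}
$$

A line has only one flow of each value, so $g(m)=\prod_ew_e\prod_{v\in V}(R_v-m)$, and (5) and (6) become the equations of [1, 2]. The two equations differ by the same prefactor for every network. This is the Haagerup–Larsen relation [13].

The second and main result describes the two ends of the spectrum.

**Theorem 2.** *For every network,*

$$
g(m)\sim c\,m^{-r}\quad(m\to0),\qquad g(m)\sim c\,(F-m)^{s}\quad(m\uparrow F,\text{ if }F<\infty). \tag{7}
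$$

*The pairs that occur for networks with $F<\infty$ are exactly those with*

$$
r\in\{0,\tfrac12,1,\dots\},\qquad s\in\{1,\tfrac32,2,\dots\},\qquad s\text{ an integer if }r=0 .
$$

*Let $s_{\mathbf P}$ and $s_{\mathbf Q}$ be the orders of vanishing at $m_*$ of $(1-m)g(m)$ and of $(1-m)(R_b-m)g(m)$, as read off from (7). The limiting densities, with $\mathbf P$ square in the statements about $\rho_{\mathbf P}$, satisfy*

$$
\rho_{\mathbf P}\sim c\,|\lambda|^{-2+2/s_{\mathbf P}},\qquad \rho_{\mathbf Q}\sim c\,\lambda^{-1+1/s_{\mathbf Q}}\ \ (\text{if }s_{\mathbf Q}>1),\qquad \lambda\to0. \tag{8}
$$

*If $r=0$, the support of $\mu$ is a bounded disk. If $r>0$, then*

$$
\rho_{\mathbf P}\sim c\,|\lambda|^{-2-2/r},\qquad \rho_{\mathbf Q}\sim c\,\lambda^{-1-1/(r+1)},\qquad |\lambda|\to\infty. \tag{9}
$$

For example, take three relays $u,v,k$ with the links

$$
a\to u\to b,\qquad a\to v\to b,\qquad v\to k\to u,\qquad k\to k, \tag{10}
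$$

all of weight one, and let $R_u=R_v=\frac12$ and $R_k=R_b=1$. Since $|f|=f_u+f_v-f_{k\to u}$, we have $F=1$, the relays $u$ and $v$ are saturated, and $k$ is idle and critical. The longest residual path is $b\to v_{\rm out}\to u_{\rm in}\to a$, so $(r,s)=(\frac12,\frac32)$. Near zero, $\rho_{\mathbf P}\sim c|\lambda|^{-6/5}$ and $\rho_{\mathbf Q}\sim c\lambda^{-5/7}$. No product of the kind studied in [1] has these powers.

The third result holds at every finite size. Put $\bar N=1+\max_vN_v$ and $\epsilon_N=L\log\bar N/N$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every network, all dimensions and weights, and all $x>0$,*

$$
\Big\langle\Big|\frac1N\log\det(\mathbf 1+\mathbf Q/x)-\int_0^{m_*}\log^+\frac{(1-m)(R_b-m)g(m)}{mx}\,dm\Big|\Big\rangle\le C\epsilon_N. \tag{11}
$$

*If $N_b=N$, then for all $z\ne0$,*

$$
\Big\langle\Big|\frac1N\log|\det(\mathbf 1-\mathbf P/z)|^2-\int_0^{m_*}\log^+\frac{(1-m)g(m)}{|z|^2}\,dm\Big|\Big\rangle\le C\epsilon_N. \tag{12}
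$$

*In that case the fraction of eigenvalues outside any centered circle differs from its value under $\mu$ by at most $C\sqrt{\epsilon_N}$ in mean. Here $g$, $m_*$ and $\mu$ are computed from the exact ratios $N_v/N$.*

For a fixed network the last rate is optimal up to the logarithm. Already for one Ginibre matrix, the erfc layer discussed in [1] puts a fraction of order $N^{-1/2}$ of the eigenvalues outside the disk.

Theorem 3 allows the graph to grow with $N$, and then exponents outside the list of Theorem 2 appear. Let $W$ be a symmetric irreducible stochastic matrix on a countably infinite set, with finitely many nonzero entries in each row. Fix a point $o$. For a finite connected set $\Lambda\ni o$, form the network with relays $\Lambda$, a link of weight $W_{uv}$ from $u$ to $v$ whenever $W_{uv}>0$, and links $a\to o\to b$ of weight one. All dimensions equal $N$.

**Theorem 4.** *Let $\Lambda_N$ increase to the whole set so slowly that $\epsilon_N\to0$. The empirical eigenvalue distribution of $\mathbf P$ converges weakly in probability to a law $\mu_\infty$ that does not depend on the sets $\Lambda_N$. This law has bounded support if and only if the random walk with transition matrix $W$ is transient. For simple random walk, as $t\to\infty$,*

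$$
\mu_\infty(|\lambda|>t)\asymp t^{-6}\ \text{ on }\mathbb Z,\qquad -\log\mu_\infty(|\lambda|>t)\asymp t^2\ \text{ on }\mathbb Z^2. \tag{13}
$$

## IV. The Determinants of a Network of Gaussian Random Matrices

In this section we prove Theorem 3. We first exchange the logarithm with the average, and then compute the average by counting flows.

**Lemma 1.** *Let $\mathbf G_1,\dots,\mathbf G_L$ be independent matrices of independent standard complex Gaussians, and let $n_e$ be the smaller dimension of $\mathbf G_e$. Let $Y\not\equiv0$ be a finite positive combination of functions $|\det(\mathbf M+\sum_e\mathbf B_e\mathbf G_e\mathbf C_e)|^2$, where the deterministic matrices $\mathbf M,\mathbf B_e,\mathbf C_e$ may vary from term to term. Then*

$$
0\le\log\langle Y\rangle-\langle\log Y\rangle\le\sum_e\big(1+\log(n_e+1)\big). \tag{14}
$$

The order is sharp, since the gap is $\frac12\log n+O(1)$ for one $n\times n$ Ginibre determinant. The proof is an interpolation in the manner of Guerra's sum rules [14], and its last step resembles Gurvits's capacity bound [15]. A regularized determinant and a Gaussian second moment are also compared through their minors in [16].

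*Proof.* The left inequality is Jensen's. For the right one, we move the averages inside the logarithm one matrix at a time. It therefore suffices to treat a single matrix $\mathbf G$, with smaller dimension $n$, and a nonzero polynomial

$$
Y(\mathbf G)=\int|\det(\mathbf M_\omega+\mathbf B_\omega\mathbf G\mathbf C_\omega)|^2\,d\omega .
$$

Here $\omega$ runs over the terms and over the matrices already averaged. The other matrices are held fixed.

Let $\Delta=\sum_{ij}\partial_{ij}\bar\partial_{ij}$, where $\partial_{ij}=\partial/\partial G_{ij}$. Each $\Delta^kY$ is an integral of squared moduli of $k$-th derivatives of determinants. So it is nonnegative, it vanishes for $k>n$, and the last nonzero one is a constant. Define

$$
U(\mathbf G,\tau)=\sum_{k=0}^n\frac{\tau^k}{k!^2}\Delta^kY(\mathbf G).
$$

Then $\Delta U=\partial_\tau(\tau\partial_\tau U)$, and for $\tau>0$ the function $U$ is bounded below by a positive number. We claim that

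$$
U\,\Delta U\ \ge\ \sum_{ij}|\partial_{ij}U|^2+\tau(\partial_\tau U)^2. \tag{15}
$$

For a single determinant, (15) is an equality. This is a polynomial identity, and a shift of $\mathbf G$ can be absorbed in $\mathbf M$, so it is enough to check it at $\mathbf G=0$ for invertible $\mathbf M$. Up to a constant factor we then have $Y=|\det(\mathbf 1+\mathbf{GK})|^2$, with $\mathbf K=\mathbf C_\omega\mathbf M_\omega^{-1}\mathbf B_\omega$.

The $k\times k$ minors of $\mathbf G$ are orthogonal and have second moment $k!$. Hence $\Delta^kY(0)/k!^2$ is the sum of the squared moduli of the $k\times k$ minors of $\mathbf K$, and $U(0,\tau)=\det(\mathbf 1+\tau\mathbf K^\dagger\mathbf K)$. Applying this at a nearby point $\mathbf G$, where $\mathbf K$ is replaced by $\mathbf K(\mathbf 1+\mathbf{GK})^{-1}$, gives

$$
U(\mathbf G,\tau)=\det\big((\mathbf 1+\mathbf{GK})^\dagger(\mathbf 1+\mathbf{GK})+\tau\mathbf K^\dagger\mathbf K\big).
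$$

If $\kappa_i$ are the eigenvalues of $\mathbf K^\dagger\mathbf K$, then at $\mathbf G=0$

$$
\sum_{ij}|\partial_{ij}\log U|^2=\sum_i\frac{\kappa_i}{(1+\tau\kappa_i)^2}=\partial_\tau(\tau\partial_\tau\log U)=\frac{\Delta U}{U}-\tau(\partial_\tau\log U)^2 .
$$

This is the equality. Since $U$ is linear in $Y$, integration over $\omega$ and the Cauchy–Schwarz inequality give (15) in general.

Inequality (15) says that $\Delta\log U\ge\tau\xi^2$, where $\xi=\partial_\tau\log U$. Fix $x>0$, and put $\Psi(t)=\langle\log U(\sqrt t\,\mathbf G,(1-t)^2x)\rangle$ for $0\le t<1$. The derivatives of $\log U$ grow at most polynomially, so the heat equation gives

$$
\Psi'(t)\ge x\big\langle(1-t)^2\xi^2-2(1-t)\xi\big\rangle\ge-x .
$$

As $\log U$ has an integrable upper bound, Fatou's lemma gives $\limsup_{t\to1}\Psi(t)\le\langle\log Y\rangle$. Therefore

$$
e^{\langle\log Y\rangle}\ge e^{-x}U(0,x)=\sum_{k=0}^n\frac{\Delta^kY(0)}{k!}\,\frac{x^ke^{-x}}{k!}.
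$$

Average over $x$ with density $e^{-x/n}/n$. The factor $x^ke^{-x}/k!$ becomes $n^k/(n+1)^{k+1}$, which is at least $1/(e(n+1))$. Since $\langle Y\rangle=\sum_k\Delta^kY(0)/k!$, the lemma follows. ∎

We also have $\langle\log^+(Y/\langle Y\rangle)\rangle\le1$. So $\langle|\log Y-\log\langle Y\rangle|\rangle$ exceeds the right side of (14) by at most $2$.

**Proof of Theorem 3.** Consider

$$
Y_0=|\det(\mathbf 1-\mathbf A)|^2,\qquad Y_{\mathbf P}=Y_0|\det(\mathbf 1-\mathbf P/z)|^2,\qquad Y_{\mathbf Q}=Y_0\det(\mathbf 1+\mathbf Q/x).
$$

For a set $I$ of $k$ rows and a set $J$ of $k$ columns, the Schur complement formula gives

$$
\det(\mathbf 1-\mathbf A)\det\mathbf P_{IJ}=\det\begin{pmatrix}\mathbf 1-\mathbf A&-\mathbf B_J\\ \mathbf C_I&\mathbf D_{IJ}\end{pmatrix}. \tag{16}
$$

By Cauchy–Binet, $Y_{\mathbf Q}$ is the sum of the squared moduli of (16) with weights $x^{-k}$. Similarly, $Y_{\mathbf P}$ is the squared modulus of the determinant with block rows $(\mathbf 1-\mathbf A,\,-\mathbf B)$ and $(-\mathbf C/z,\,\mathbf 1-\mathbf D/z)$. Lemma 1 thus applies to all three functions.

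To compute their means, replace each vertex $v$ by $N_v$ sites, and regard matrix entries as arrows between sites. The determinant (16) is a sum of distinct multilinear monomials with coefficients $\pm1$. They correspond to the sets of arrows in which:

- each site of $J$ has one outgoing arrow, each site of $I$ has one incoming arrow, and no other site of $a$ or $b$ is touched;
- each relay site has either one arrow of each kind or none.

Distinct monomials are orthogonal, also for different pairs $(I,J)$. The numbers $k_e$ of arrows on the links are conserved at each relay, with loads $k_v\le N_v$. Given these numbers, we choose the occupied relay sites, then an outgoing link for each occupied site, and then match the arrows arriving at each vertex with its occupied sites. The mean squared modulus of (16) is therefore $k!N^{-k}Z_k$, where

$$
Z_k=\sum_{(k_e):\,k_a=k}\ \prod_{v\in V}\frac{N_v!}{(N_v-k_v)!\,N^{k_v}}\ \prod_{v\in V\cup\{a\}}k_v!\ \prod_e\frac{w_e^{k_e}}{k_e!}.
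$$

Summing over $I=J$ for $Y_{\mathbf P}$, and over all $I,J$ for $Y_{\mathbf Q}$, we obtain $\langle Y_0\rangle=Z_0$ and

$$
\langle Y_{\mathbf P}\rangle=\sum_k\frac{N!}{(N-k)!N^k}\frac{Z_k}{|z|^{2k}},\qquad
\langle Y_{\mathbf Q}\rangle=\sum_k\binom Nk\frac{N_b!}{(N_b-k)!N^k}\frac{Z_k}{x^k}. \tag{17}
$$

The extra binomial coefficient is the origin of the prefactor in (5).

Each of the three means is a sum over at most $\bar N^L$ flows $f_e=k_e/N$. By Stirling's formula, the term of $f$ equals $\exp(NT(f)+O(L\log\bar N))$, with an absolute implied constant. For $Y_0$ we have $T=S$ and $|f|=0$. For $Y_{\mathbf P}$ and $Y_{\mathbf Q}$ we have $|f|\le m_*$, and $T$ is respectively

$$
S(f)+\int_0^{|f|}\log\frac{1-m}{|z|^2}\,dm,\qquad S(f)+\int_0^{|f|}\log\frac{(1-m)(R_b-m)}{mx}\,dm. \tag{18}
$$

Next we pass to real flows. Split each relay into an arc, and add an arc from $b$ to $a$. By integrality of circulation polytopes, $Nf$ is a convex combination of integer flows in which every link flow and every load, including the value, is rounded up or down. As a function of these variables, $NT$ is affine apart from $O(L)$ terms $\pm y\log y$, where $y$ is one of $k_e$, $k_v$, $N_v-k_v$. The affine part contains all the dependence on $w_e$, $x$ and $z$, and it is preserved on average. Each other term changes by $O(\log\bar N)$. Consequently, in all three cases,

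$$
\log\langle Y\rangle=N\max_fT(f)+O(L\log\bar N).
$$

For $Y_0$ the maximum is $\varphi(0)$. Since $g$ and the integrands in (18) are nonincreasing, the other two maxima equal $\varphi(0)$ plus the integrals in (12) and (11). Lemma 1 and subtraction of $\log Y_0$ now give (11) and (12).

Finally, let $n(t)$ be the fraction of eigenvalues with $\log|\lambda|^2>t$, and let $n_0(t)$ be its value under $\mu$. By Jensen's formula, averaging (12) over a circle gives $\langle|\int_t^\infty(n-n_0)|\rangle\le C\epsilon_N$. Both functions are nonincreasing. Moreover $n_0$ is 1-Lipschitz, because $\log((1-m)g(m))$ decreases at rate at least one. Taking differences at $t$ and $t\pm h$ yields $\langle|n(t)-n_0(t)|\rangle\le h+3C\epsilon_N/h$. Choose $h=\sqrt{\epsilon_N}$. ∎

## V. The Eigenvalues and Singular Values of a Network of Gaussian Random Matrices

We now describe the maximizing flow, and then deduce Theorem 1. For any two flows $f$ and $f'$, inspection of (2) shows that, as $t\downarrow0$,

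$$
S\big((1-t)f+tf'\big)-S(f)=\Big(\sum_{e:\,f_e=0<f_{e^-}}f'_e+\sum_{v\in V:\,f_v=R_v}(R_v-f'_v)\Big)\eta(t)+O(t). \tag{19}
$$

This has the following consequence.

**(∗)** *Let $f$ maximize $S$ among flows of its value. Then every flow of that value vanishes on the links with $f_e=0<f_{e^-}$, and fully loads the relays with $f_v=R_v$.*

**Lemma 2.** *For $0<m<F$ the maximizer $f$ is unique and satisfies $f_e>0$ and $y_v:=R_v-f_v>0$ everywhere. On this interval $g$ is real analytic and semialgebraic, and*

$$
g(m)=\sum_{\text{walks }a\to b}\ \prod_{\text{links }e}w_e\prod_{\text{relays }v}y_v, \tag{20}
$$

*where links and relays are counted with multiplicity along the walk. If a walk is drawn with probability proportional to its term in (20), then $f_v/m$ is its expected number of visits to $v$.*

*Proof.* Every link lies on a walk from $a$ to $b$. Combining small flows along such walks with a scaled-down flow of larger value, we get a flow of value $m$ that is positive on all links and fills no relay. By (∗), a maximizer fills no relay. It is also positive everywhere, since the first link with $f_e=0$ on a walk from $a$ would violate (∗).

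For a variation $h$ that preserves conservation and the value, minus the Hessian of $S$ is

$$
\Big(\sum_e\frac{h_e^2}{f_e}-\sum_{v\in V}\frac{h_v^2}{f_v}\Big)+\sum_{v\in V}\frac{h_v^2}{y_v}.
$$

The bracket is nonnegative by Cauchy–Schwarz. If the whole expression vanishes, then all $h_v=0$, and hence all $h_e=0$. This gives uniqueness and, by the implicit function theorem, analyticity.

Regard each load as an outflow, and put $y_a=1$. Then $\partial S/\partial f_e=\log\gamma_e$, with $\gamma_e=w_ey_{e^-}f_{e^-}/f_e$. Stationarity means that $\prod_e\gamma_e^{h_e}=1$ for an integer basis of the variations above. Each walk from $a$ to $b$ is a variation of value one, so the product of the $\gamma_e$ along it equals $g(m)$. These are rational equations, so $g$ is semialgebraic.

It also follows that the Markov chain with transition probabilities $f_e/f_{e^-}$ gives each walk its term in (20), divided by $g$. The chain reaches $b$ almost surely, which proves (20). Its expected numbers of visits are the unique solution of the linear equations that conservation imposes on $f_v/m$. ∎

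**Proof of Theorem 1.** The maxima found in Section IV are continuous in the ratios $R_v$, because a flow can be rescaled to fit nearby ratios. So the integrals in (11) and (12) converge to those for the limiting ratios.

If $F<\infty$, a flow of value $F$ fills some relay, and (19) with $f'=0$ shows that $g(m)\to0$ as $m\to F$. Hence, in all cases, $(1-m)(R_b-m)g(m)/m$ decreases strictly from $\infty$ to $0$ on $(0,m_*)$. Let $m(x)$ be its inverse function.

Both terms in (11) are convex in $\log x$, so their derivatives converge as well:

$$
\tfrac1N\operatorname{Tr}\mathbf Q(\mathbf Q+x)^{-1}\to m(x)\quad\text{in probability},\qquad x>0 .
$$

Since $m(\infty)=0$, no mass escapes to infinity. The continuity theorem for Stieltjes transforms gives the limit law, with $M_{\mathbf Q}(-x)=-m(x)$. This is (5). The mass at zero is $1-m(0+)=1-m_*$.

For the eigenvalues, add $\log|z|^2$ to both terms in (12). They become the integrals of $\log|z-\lambda|^2$ against the empirical law $\mu_{\mathbf P}$ and against the law $\mu^{(N)}$ computed from the exact ratios. For a smooth compactly supported function $\chi$, integration against $\nabla^2\chi$ gives

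$$
\Big\langle\Big|\int\chi\,d\mu_{\mathbf P}-\int\chi\,d\mu^{(N)}\Big|\Big\rangle\le C\epsilon_N\|\nabla^2\chi\|_{L^1}. \tag{21}
$$

The radial distribution function of $\mu^{(N)}$ is the derivative of its potential, a convex function of $\log|z|^2$. So $\mu^{(N)}\to\mu$ weakly, and the proof is complete. ∎

## VI. The Power Laws at Zero and at Infinity

To prove Theorem 2 we perturb the maximizing flow at the two ends of its range. The half-integers come from the next lemma: a small flow $j$ through a critical component excites a circulation of size $\sqrt j$ inside it.

For a strongly connected set $K$ of relays, let $S_K$ be the part of (2) that belongs to the relays of $K$ and to the links starting in $K$. Let $j$ be the total flow entering $K$, and let $X=\sum_{v\in K}f_v$. Put $\beta_K=\frac12$ if $K$ is critical and $\beta_K=0$ if it is subcritical.

**Lemma 3.**

1. *If $\theta(K)\le1$, then $S_K\le\beta_K\eta(j)+Cj$. Moreover, $S_K<0$ if $j=0<X$.*
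2. *Suppose that $\theta(K)\le1$ and that a small flow $j$ crosses $K$ along one simple path. After adding a suitable circulation of size $O(\sqrt j)$ in $K$, we have $S_K=\beta_K\eta(j)+O(j)$.*
3. *If $\theta(K)>1$, some circulation in $K$ has $S_K>0$.*

*Proof.* Let $h>0$ be a right Perron vector of $(R_uw_{u\to v})$. For an inner link $e=(u\to v)$, put $p_e=R_uw_eh_v/h_u$. These numbers sum to $\theta$ at each $u$. By conservation, $\sum_{\rm inner}f_e\log(h_{e^+}/h_{e^-})=O(j)$. Therefore

$$
S_K=\sum_{\rm inner}f_e\log\frac{p_ef_{e^-}}{f_e}+\sum_{\rm leaving}f_e\log\frac{f_{e^-}}{f_e}+\sum_{v\in K}\int_0^{f_v}\log\Big(1-\frac x{R_v}\Big)dx+O(j). \tag{22}
$$

Since $\log y\le y-1$, the first sum is at most $\theta X-(X-j)$. The second is at most $j\log(X/j)+j\log L$. The third lies between $-CX^2$ and $-cX^2$. Thus

$$
S_K\le j\log(X/j)-(1-\theta)X-cX^2+Cj .
$$

For $j=0<X$ and $\theta\le1$ this is negative. For $j>0$, maximizing over $X$ gives the bound in part 1.

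When $\theta>0$, let $\pi$ be the stationary distribution of $p/\theta$. The circulation $f_e=t\pi_{e^-}p_e/\theta$ has $S_K=t\log\theta+O(t^2)$, which proves part 3.

For part 2, add nothing if $K$ is subcritical. If $K$ is critical, add this circulation with $t=\sqrt j$. Then $p_ef_{e^-}/f_e=1+O(\sqrt j)$ on inner links, so the first and third sums in (22) are $O(j)$. The second sum is $\frac12\eta(j)+O(j)$. ∎

**Proof of Theorem 2.** Let $m_0$ be $0$, or $F$ if $F$ is finite. Let $f^*$ maximize $S$ at value $m_0$, and form the residual graph for $m_0$.

*Step 1: the support of $f^*$.* By (∗), $f^*$ fills exactly the saturated relays, and it is positive on every open link that starts at a vertex of positive load. In particular, it loads every relay that can be reached from $a$ along open links.

No flow of value $m_0$ enters the set of remaining relays. On that set, such a flow is therefore a sum of circulations, one in each component, and these can be chosen independently. By Lemma 3, the circulation of $f^*$ is zero on the idle components and nonzero on the supercritical ones. All inner links of the latter are open, so by (∗) they all carry flow. Hence $f^*$ vanishes exactly on the idle relays and on the unused links.

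*Step 2: every residual cycle has length zero.* Pushing a small amount around a cycle of positive length would give a flow of value $m_0$ that either unloads a saturated relay or uses the first link of a detour. This contradicts (∗). For $m_0=0$, note that no arc enters $a$, so the detour starts at a vertex of positive load.

*Step 3: an upper bound.* If $m_0=0$, we consider flows of value $\delta$ and residual paths from $a$ to $b$, and we put $\alpha=1$. If $m_0=F$, we consider flows of value $F-\delta$ and residual paths from $b$ to $a$, and we put $\alpha=0$. Let $\ell$ be the greatest length of such a path. We claim that

$$
\max_fS(f)-S(f^*)=(\ell-\alpha)\eta(\delta)+O(\delta). \tag{23}
$$

Take any flow $f$ of the stated value. The terms of (2) for used links and for active unsaturated relays are concave, and they are differentiable at $f^*$. We bound them by their tangent planes, and we call the sum of the linear parts $H(f-f^*)$. The other terms are bounded as follows.

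- The term of a saturated relay changes by $\eta(y_v)+y_v$, where $y_v=R_v-f_v$.
- An unused link from an active vertex contributes at most $\eta(f_e)+Cf_e$. If $m_0=0$, the links from $a$ also contribute $\delta\log f_a=-\eta(\delta)$ in total.
- An idle component $K$ with inflow $j_K$ contributes at most $\beta_K\eta(j_K)+Cj_K$.

On the unused links, $f$ decomposes into detours and cycles of idle relays. These cycles affect none of the bounds above, and we discard them. What remains of $f-f^*$ is a nonnegative flow of value $\delta$ in the residual graph. Decompose it into simple paths of total weight $\delta$ and cycles.

By Step 2, the cycles use only two-way arcs. So $H$ vanishes on them, by stationarity of $f^*$, and $H(f-f^*)=O(\delta)$. The quantities $y_v$, $f_e$ and $j_K$ in the list come from the paths alone, so they are $O(\delta)$ too. Apply $\eta(x)\le x\log(1/\delta)+\delta$ to each of them. A detour enters each idle component at most once. Hence the total coefficient of $\log(1/\delta)$ from these terms is the weighted sum of the path lengths, which is at most $\ell\delta$. This proves the upper bound in (23).

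*Step 4: the matching lower bound.* Take a longest path. No two of its detours meet the same idle component. Otherwise there would be a detour from the start of the later one to the end of the earlier one, and it would close a cycle of positive length.

Push $\delta$ along the path, and apply part 2 of Lemma 3 in each idle component met. For small $\delta$ the result is a flow. Each saturated arc and each first link of a detour contributes $\eta(\delta)+O(\delta)$, except that for $m_0=0$ the link from $a$ contributes $O(\delta)$. Each critical idle component met contributes $\frac12\eta(\delta)+O(\delta)$. All other terms change by $O(\delta)$. This proves (23).

*Step 5: the gain.* For $m_0=F$ we have $\ell=s$. For $m_0=0$ no relay is saturated, the active relays form the supercritical components of the network, and all their inner links are used. By Step 2, a residual path that visits $p$ of these components contains $p+1$ detours. Hence $\ell-1=r$.

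By concavity, $\varphi'$ at distance $\delta$ from $m_0$ lies between the difference quotients over the distances $[0,\delta]$ and $[\delta,2\delta]$. So (23) gives $g(\delta)\asymp\delta^{-r}$ and $g(F-\delta)\asymp\delta^s$. A semialgebraic function has a convergent Puiseux expansion at each end of its interval, so these estimates sharpen to (7).

*Step 6: the densities.* The solutions of (5) and (6) are semialgebraic too, and their expansions can be differentiated term by term. Since $\rho_{\mathbf P}=\mathcal M_{\mathbf P}'(|\lambda|^2)/\pi$, the statements about $\mathbf P$ follow.

For $\mathbf Q$, the function $m(x)=\int\lambda(\lambda+x)^{-1}d\nu(\lambda)$ satisfies

$$
m_*-m(x)\sim c\,x^{1/s_{\mathbf Q}}\quad(x\to0),\qquad m(x)\sim c\,x^{-1/(r+1)}\quad(x\to\infty).
$$

It is holomorphic off $(-\infty,0]$. Its Puiseux expansions therefore hold in slit neighborhoods of $0$ and $\infty$, up to the cut. Stieltjes inversion gives (8) and (9). The leading coefficients contain the factors $\sin(\pi/s_{\mathbf Q})$ and $\sin(\pi/(r+1))$, which are positive under the stated conditions.

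*Step 7: the possible pairs.* Both indices are multiples of $\frac12$, and positive arc lengths are at least one. A residual path of length zero from $b$ to $a$ could be reversed to increase the maximal flow, so $s\ge1$. A critical idle component lies in a component of the network with $\theta\ge1$, which forces $r>0$. So $s$ is an integer when $r=0$.

Conversely, take a line with $p\ge1$ relays of ratio $1$ and $q\geq 0$ relays of ratio $2$, and give each of the latter a critical self-loop. It has $(r,s)=(q/2,\,p)$. Next, turn the sink of (10) into a relay of ratio $2$, and continue with such a line, now with $p\ge0$. This gives $(r,s)=((q+1)/2,\,p+\frac32)$. The two families cover all the stated pairs. ∎

## VII. The Eigenvalues of an Infinite Critical Network

We prove Theorem 4 by comparing the gain with a capacity. For a finitely supported real function $h$, let $\mathcal E(h)=\frac12\sum_{u,v}W_{uv}(h_u-h_v)^2$. Define

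$$
\operatorname{Cap}(m)=\inf_{h_o=1}\big(\mathcal E(h)+\sqrt m\,\|h\|_4^2\big).
$$

Let $\operatorname{Cap}_\Lambda(m)$ be the same infimum over functions supported in $\Lambda$. We claim that the gain of the network on $\Lambda$ satisfies

$$
\tfrac12\le g_\Lambda(m)\operatorname{Cap}_\Lambda(m)\le2,\qquad 0<m\le\tfrac14. \tag{24}
$$

Write $g=g_\Lambda(m)$, and take $y_v=1-f_v$ from Lemma 2. Put $\Gamma=(\operatorname{diag}(1/y_v)-W|_\Lambda)^{-1}$, a positive definite matrix. Expanding $\Gamma$ in walks and using Lemma 2, we get

$$
g=\Gamma_{oo},\qquad f_v=\frac{m\,g\,h_v^2}{y_v},\qquad\text{where }h_v=\frac{\Gamma_{ov}}{g}.
$$

This $h$ minimizes the quadratic form of $\Gamma^{-1}$ under the condition $h_o=1$. The minimum is

$$
\frac1g=\mathcal E(h)+\sum_v\frac{f_v}{y_v}h_v^2=\mathcal E(h)+mg\sum_v\frac{h_v^4}{y_v^2}. \tag{25}
$$

It follows that $\mathcal E(h)\le1/g$ and $\sqrt m\|h\|_4^2\le1/g$, which is the upper bound in (24). Equation (25) also gives $\sum_vf_v^2\le m$, so $y_v\ge\frac12$. For any other $h'$ supported in $\Lambda$ with $h'_o=1$, minimality and Cauchy–Schwarz give $1/g\le\mathcal E(h')+2\sqrt m\|h'\|_4^2$. This is the lower bound.

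Now let $\Lambda$ grow. Lemma 3 gives $\varphi_\Lambda(0)=0$. The function $\varphi_\Lambda$ increases with $\Lambda$, because more flows become available. It is bounded above by (24), the inequality $\operatorname{Cap}_\Lambda(m)\ge\sqrt m$, and the monotonicity of $g_\Lambda$. So it converges to the concave function $\sup_\Lambda\varphi_\Lambda$.

Hence $g_\Lambda$ converges almost everywhere to a nonincreasing function $g_\infty$, which satisfies (24) with $\operatorname{Cap}$ in place of $\operatorname{Cap}_\Lambda$. Let $\mu_\infty$ be the law obtained from $g_\infty$ as in Theorem 1. By (21), the empirical distribution converges to it.

This law has bounded support exactly when $\operatorname{Cap}(0+)=\inf_{h_o=1}\mathcal E(h)$ is positive. By the Dirichlet principle, that is equivalent to transience [17].

On $\mathbb Z$, let $n$ be the first positive integer with $h_{o+n}\le\frac12$. Then $\mathcal E(h)\ge c/n$ and $\|h\|_4^4\ge n/16$. A tent function of width $n$ attains both orders. Therefore

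$$
\operatorname{Cap}(m)\asymp\min_{n\ge1}\big(n^{-1}+\sqrt{mn}\big)\asymp m^{1/3}.
$$

On $\mathbb Z^2$, a logarithmic cutoff at radius $m^{-1/4}$ gives $\operatorname{Cap}(m)\le C/\log(1/m)$. For the converse we may assume $\sqrt m\|h\|_4^2\le1$. Then $h>\frac12$ at no more than $16/m$ points, so $h_v\le\frac12$ at some $v$ within distance $Cm^{-1/2}$ of $o$. The effective resistance between $o$ and $v$ is $O(\log(1/m))$ [17], and thus $\mathcal E(h)\ge c/\log(1/m)$.

So $g_\infty\asymp m^{-1/3}$ on $\mathbb Z$ and $g_\infty\asymp\log(1/m)$ on $\mathbb Z^2$ for small $m$. Since $\mu_\infty(|\lambda|>t)$ is the length of the set $\{m:(1-m)g_\infty(m)>t^2\}$, this gives (13). ∎

## VIII. Conclusions

The equations of [1] extend to every finite network of independent complex Gaussian links once their product over layers is replaced by the gain $g$. By (20), the gain is a sum of such products over all routes, with each relay reduced by the load it carries. The number of narrowest layers becomes the length of a longest residual path. Feedback adds a second index, which governs heavy tails, and critical feedback can make either index a half-integer. The restriction to half-integers is a property of finite graphs, since the infinite critical line behaves as if $r=\frac13$.

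We have not treated real or non-Gaussian links, to which Lemma 1 does not apply. Nor have we treated the statistics of individual extreme eigenvalues. It would be interesting to find the local laws that accompany the half-integer powers, beginning with the three-relay network (10).

## References

1. Z. Burda, A. Jarosz, G. Livan, M. A. Nowak and A. Swiech, *Eigenvalues and singular values of products of rectangular Gaussian random matrices*, arXiv:1007.3594.
2. R. R. Müller, *On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels*, IEEE Trans. Inf. Theory **48** (2002).
3. G. Akemann, J. R. Ipsen and M. Kieburg, *Products of rectangular random matrices: singular values and progressive scattering*, arXiv:1307.7560.
4. Y. Han, *Brown measure convergence for the spectrum of polynomials in Ginibre matrices*, arXiv:2606.01664.
5. B. Collins, T. Mai, A. Miyagawa, F. Parraud and S. Yin, *Convergence for noncommutative rational functions evaluated in random matrices*, Math. Ann. **388** (2024).
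6. J. W. Helton, T. Mai and R. Speicher, *Applications of realizations (aka linearizations) to free probability*, J. Funct. Anal. **274** (2018).
7. Y. Han and Z. Song, *A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices*, arXiv:2611.25547.
8. T. Krüger and D. Renfrew, *Singularity degree of structured random matrices*, arXiv:2108.08811.
9. V. Kargin, *Binary matrix semicircles and the poles of inverse matrix pencils*, arXiv:2607.26222.
10. T. Krüger and D. Renfrew, *Planar Novikov–Shubin invariants for adjacency matrices of structured directed dense random graphs*, arXiv:2411.10311.
11. P. J. Forrester and D.-Z. Liu, *Singular values for products of complex Ginibre matrices with a source: hard edge limit and phase transition*, Commun. Math. Phys. **344** (2016).
12. T. Akamatsu, *Decomposition of path choice entropy in general transport networks*, Transp. Sci. **31** (1997).
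13. U. Haagerup and F. Larsen, *Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras*, J. Funct. Anal. **176** (2000). For the unbounded case, see U. Haagerup and H. Schultz, Math. Scand. **100** (2007).
14. F. Guerra, *Sum rules for the free energy in the mean field spin glass model*, Fields Inst. Commun. **30** (2001).
15. L. Gurvits, *Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all*, Electron. J. Combin. **15** (2008).
16. Y. Cai, X. Fang and F. Guo, *Critical characteristic-polynomial chaos for complex iid matrices*, arXiv:2611.01794.
17. R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press (2016), Chapter 2.
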